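# A limit for moment-based lower bounds on the ELBO of the Bernoulli Variational Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Sicks, Korn and Schwaar use a second-order Taylor expansion to bound the ELBO of a Bernoulli variational autoencoder by a PCA objective. We determine how much can be won by using higher moments of the data. For latent dimension $\kappa$, their bound and their initialization recover the optimal improvement over fair coin flips up to a factor $O(\kappa\log d)$ and an additive $\kappa$. Our main result is that every bound and every decoder initialization computed from the moments up to order $k$ loses a factor $\kappa^{1-o(1)}$ on some data set. This holds for every fixed $k$, and even for $k=\kappa^{o(1)}$. The proof constructs data sets with identical moments, one almost perfectly compressible and one almost incompressible.

## 1 Introduction

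The variational autoencoder (VAE) of Kingma and Welling (2014) is trained by maximizing the evidence lower bound (ELBO). For observations in $\{0,1\}^d$, no closed form of the maximum is available, even if the decoder is affine up to its final sigmoid.

Sicks et al. (2020) replace the log-sigmoid by its Taylor polynomial of degree two. The result is a lower bound that a principal component analysis (PCA) maximizes exactly, and we call it the *PCA bound*. It also supplies initial weights and a rule for choosing the latent dimension $\kappa\ll d$.

These three tools see only the mean and the covariance of the data. It is natural to expect that expansions of higher order, which see higher moments, come much closer to the optimal ELBO. We show that in the worst case they do not:

1. **Bound.** Among all lower bounds computed from moments of any fixed order, the best approximation ratio is $\kappa^{1+o(1)}$ when $d$ is a large power of $\kappa$. The PCA bound attains it.
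2. **Initialization.** The same holds for all rules that choose a decoder from these moments, even if the best encoder is then supplied for free.
3. **Latent dimension.** These moments cannot distinguish data for which dimension $\kappa$ suffices from data that need dimension $\kappa^{2-o(1)}$.

The closest earlier work is Sicks et al. (2021), who estimate the Taylor remainder at given parameters. We are not aware of an earlier impossibility result for higher-order versions of the bound.

Section 2 reviews the literature and section 3 states the results. Section 4 constructs the data sets, and section 5 lists what remains open. The longer proofs are in the supplementary material.

## 2 Background and related work

### 2.1 Related work: Bounds for latent variable models

With Gaussian observations, the affine VAE reduces to the probabilistic PCA of Tipping and Bishop (1999); see Dai et al. (2018) and Lucas et al. (2019). Quadratic minorants of the logistic likelihood were used by Böhning and Lindsay (1988) and Jaakkola and Jordan (2000).

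Sicks et al. (2021) extend the PCA objective to exponential dispersion families. For Bernoulli observations they bound the remainder by fourth powers of the logits. This does not control the optimal ELBO, because the best decoder may have very large logits.

### 2.2 Related work: Sign-rank and label noise

Forster (2002) proved that the sign pattern of a low-rank matrix has a large singular value. Our proposition 1 is an inequality of this kind for the logistic loss. Its proof rests on the reweighting lemma of Cohen et al. (2015).

The main construction borrows two ideas. The first is to choose exponentially separated weights so that a single term determines the sign of a sum, as in Hansen and Podolskii (2015). The second is moment matching with Chebyshev polynomials, as in Wu and Yang (2019).

Long and Servedio (2010) showed that random label noise can defeat convex losses for a given set of features. We need a statement about all low-dimensional feature maps at once, in the spirit of the approximate dimension complexity of Kamath et al. (2020). This is lemma 2, our main technical step.

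### 2.3 Comparison of moment-based and other bounds

We write $s=2x-\mathbb 1\in\{\pm1\}^d$ and identify a data set with the empirical distribution $P$ of $s$. Every distribution with rational probabilities is a data set. A quantity is of *order $k$* if it depends on $P$ only through the moments

$$\mathbb E_P\prod_{j\in S}s_j,\qquad |S|\le k .$$

We require neither continuity nor efficient computability.

The PCA bound is of order 2. More generally, replace the log-sigmoid by a polynomial minorant of degree $a$, and let the mean and the covariance factor of the encoder be polynomials of degree $a'$ in $x$. After maximization over all parameters, the resulting bound is of order $aa'+1$. Polynomial approximations are used to obtain such summary statistics in regression by Huggins et al. (2017). The definition also covers every estimator built from $k$-way contingency tables, such as that of Christoffersson (1975).

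It does not cover methods with free variational parameters for each observation, such as that of Jaakkola and Jordan (2000), or the training of the VAE itself.

## 3 Theoretical results

### 3.1 Assumptions and guarantee for the PCA bound

The prior is $Z\sim\mathcal N(0,I_\kappa)$. Given $Z$, the bits are independent with success probabilities $\sigma([WZ+b]_j)$, where $\sigma$ is the sigmoid, $W\in\mathbb R^{d\times\kappa}$ and $b\in\mathbb R^d$. The encoder $q_\phi(\cdot|x)$ is Gaussian, and its mean and covariance are arbitrary functions of $x$. The average ELBO is

$$\mathcal L(\phi,W,b)=\mathbb E_P\Big[\mathbb E_{q_\phi(\cdot|x)}\log p_{W,b}(x|Z)-D_{KL}\big(q_\phi(\cdot|x)\,\|\,\mathcal N(0,I_\kappa)\big)\Big].$$

The decoder $W=0$, $b=0$ has optimal ELBO $-d\log2$. We measure the *gain* over this value:

$$G(P;W,b):=d\log2+\sup_\phi\mathcal L(\phi,W,b),\qquad G_\kappa(P):=\sup_{W,b}G(P;W,b).$$

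All data sets constructed below have unbiased bits. For them, the baseline is also the best model with independent bits.

Sicks et al. (2020) prove

$$\sup_\phi\mathcal L(\phi,W,b)\ge\tfrac12\Big(d-\log|4I_d+WW^\top|-\operatorname{tr}\big[(4I_d+WW^\top)^{-1}\,\mathbb E_P(2s-b)(2s-b)^\top\big]\Big).$$

Let $\bar s$ be the mean of $s$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of its covariance. The right-hand side is maximized by $\hat b=2\bar s$ and by the matrix $\hat W$ whose columns are the leading unit eigenvectors, scaled by $2\sqrt{(\lambda_j-1)_+}$. Since $\sum_j\lambda_j=d-\|\bar s\|^2$, the gain certified by the PCA bound is

$$\widehat G_\kappa(P)=\tfrac12\|\bar s\|^2+\tfrac12\sum_{j\le\kappa}\varphi(\lambda_j),\tag{1}$$

where $\varphi(\lambda)=\lambda-1-\log\lambda$ for $\lambda\ge1$ and $\varphi(\lambda)=0$ otherwise. Thus

$$0\le\widehat G_\kappa(P)\le G(P;\hat W,\hat b)\le G_\kappa(P)\le d\log2 .$$

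We first record a converse.

**Proposition 1.** *Let $1\le\kappa<d$. For a data set $P$, put $A=17\kappa(\widehat G_\kappa(P)+\kappa)$. Then*

$$G_\kappa(P)\le A\big(1+\log^+(d/A)\big)\le17\kappa\log(ed)\,\big(\widehat G_\kappa(P)+\kappa\big).$$

The proof is in section A.2.

### 3.2 Limits for lower bounds and initializations

The main result says that higher moments cannot remove the factor $\kappa$.

**Proposition 2.** *There are absolute constants $C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $d\ge\kappa^{37}$, $k\ge2$ and $0<\delta\le1/2$, and suppose that*

$$\eta:=k^6\delta^{-3}e^{C\sqrt{\log\kappa}}<\kappa .$$

*(a) There are data sets $P,P'$ in dimension $d$ with the same moments up to order $k$ such that*

$$G_\kappa(P)\ge(1-\delta)\,d\log2,\qquad G_{\kappa'}(P')\le\frac{\eta\kappa'}{\kappa^2}\,d\quad\text{for all }\kappa'\ge1 .$$

*(b) There are $M\le\kappa^2$ data sets $P^1,\dots,P^M$ in dimension $d$, with the same moments up to order $k$, such that $G_\kappa(P^i)\ge d/(4M)$ for every $i$. However, every decoder $(W,b)$ of latent dimension $\kappa$ satisfies*

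$$G(P^i;W,b)\le\frac\eta\kappa\cdot\frac d{4M}$$

*for all but a fraction $\eta/\kappa$ of the indices $i$.*

For example, fix $k$ and take $\delta=0.01$. On $P$, a VAE with latent dimension $\kappa$ removes 99% of the baseline loss. On $P'$, no such VAE removes more than a fraction $\kappa^{-1+o(1)}$.

Say that a function $F\le G_\kappa$ has *ratio* $R\ge1$ if $G_\kappa(P)\le R\,(F(P)+\kappa)$ for all data sets in dimension $d$. The ratio of an initialization $P\mapsto(W(P),b(P))$ is that of the function $G(P;W(P),b(P))$.

**Corollary 1.** *Let $\kappa\ge\kappa_0$, $d\ge\kappa^{37}$ and $k\ge2$. Let $R^*$ be the infimum of the ratios of all lower bounds of order $k$, or of all initializations of order $k$. In both cases,*

$$\frac{\kappa}{48\,k^6e^{C\sqrt{\log\kappa}}}\le R^*\le17\kappa\log(ed).$$

*If $k$ and $\log d$ are $\kappa^{o(1)}$, then $R^*=\kappa^{1+o(1)}$. The PCA bound and the initialization $(\hat W,\hat b)$ attain this exponent.*

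*Proof.* The upper bound is proposition 1. For the lower bound take $\delta=1/2$. The claim is $R\ge\kappa/(6\eta)$, so we may assume $\eta<\kappa$.

A lower bound of order $k$ has $F(P)=F(P')\le\eta d/\kappa$. Hence $\frac12d\log2\le2R\eta d/\kappa$, which gives the claim.

An initialization of order $k$ returns the same decoder on all $P^i$. For some $i$, part (b) then gives $d/(4M)\le2R(\eta/\kappa)\,d/(4M)$. ∎

Our upper bounds on gains remain valid when the latent vector is optimized for each observation without any penalty. Both propositions therefore also hold for the exact log-likelihood and for unpenalized logistic PCA.

### 3.3 Latent space size

Let $\kappa^*(P)$ be the smallest latent dimension at which the optimal gain reaches $d/4$.

**Corollary 2.** *For $\delta=1/2$, the data sets constructed for proposition 2(a) satisfy*

$$\kappa^*(P)\le\kappa,\qquad \kappa^2/(4\eta)\le\kappa^*(P')\le\kappa^2 .$$

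The first two inequalities are immediate, and the last is checked in section A.7. A rule of fixed order that always selects a sufficient dimension must therefore sometimes select almost the square of what is needed.

## 4 Construction

We build data that a small decoder reproduces almost perfectly, but that no small decoder can fit once a few bits are flipped. Mixing several flip rates then hides the difference from the moments.

### 4.1 Data generation

Fix integers $B\ge2$ and $L,M\ge1$. Take $M$ rooted trees of depth $L$. Each internal node has $B^2$ children, indexed by $(\alpha,\beta)\in\{0,\dots,B-1\}^2$. Each tree has $n=B^{2L}$ leaves, and the forest has $K=Mn$ leaves.

- A *row strategy in tree $i$* assigns a label $\alpha(v)$ to each internal node $v$ of that tree and a sign to each of its leaves. A leaf of the tree is *consistent* if, at each node $v$ above it, its path enters a child with first index $\alpha(v)$. The vector $X\in\{0,\pm1\}^K$ holds the signs of the consistent leaves and is zero elsewhere.
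- A *column strategy* assigns labels $\beta(v)$ and signs in all trees. Consistency now refers to the second index, and this defines $Y\in\{0,\pm1\}^K$.

Exactly one leaf is consistent with both strategies. It is reached in tree $i$ by always entering the child $(\alpha(v),\beta(v))$. Hence

$$\langle X,Y\rangle\in\{\pm1\},\qquad\|X\|^2=B^L,\qquad\|Y\|^2=MB^L .$$

In a *random* strategy, all labels and signs are independent and uniform.

For a class of sets of VC dimension $m$, the expected uniform deviation of the empirical measure of $d$ independent samples is $O(\sqrt{m/d})$ (Vershynin, 2018, theorem 8.3.23). Open halfspaces in $\mathbb R^K$ have VC dimension $K+1$. So for $d\ge C_0K^9$, with an absolute constant $C_0\ge1$, we can fix column strategies $Y^1,\dots,Y^d$ such that

$$\frac1d\,\#\{j:|\langle y,Y^j\rangle|>c\}\le\Pr_Y\big(|\langle y,Y\rangle|>c\big)+K^{-4}\quad\text{for all }y\in\mathbb R^K,\ c\ge0.\tag{2}$$

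For $\rho\in[-1,1]$, a sample from the distribution $P_{i,\rho}$ is generated in three steps:

1. Draw a random row strategy $X$ in tree $i$.
2. Form the clean observation $s^0=(\langle X,Y^j\rangle)_{j\le d}$.
3. Obtain $s$ by flipping each coordinate independently with probability $(1-\rho)/2$.

For a distribution $\nu$ of $\rho$, we write $P_{i,\nu}$ for the corresponding mixture.

### 4.2 VAE architecture for the clean data

The clean observations of one tree are linear functions of $n=B^{2L}$ variables. A decoder needs only about the square root of this number.

**Lemma 1.** *Let $\kappa\ge(2B)^L$ and $\Delta=(2\kappa)^{\kappa^2+1}$. If a data set $P$ gives mass $p$ to the support of $P_{i,1}$, then*

$$G_\kappa(P)\ge p\,d\log2-2-\kappa\log(d\Delta^2).$$

The VAE in the proof (section A.3) has an encoder variance that does not depend on the input, as Sicks et al. (2020) propose. Its logits differ enormously in size, so a single flipped bit can be very expensive.

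### 4.3 Noise setting and results

Put $g(t)=t-\log\cosh t$. With $\theta=(Wz+b)/2$, we have $d\log2+\log p_{W,b}(x|z)=\sum_jg(s_j\theta_j)$. For a subspace $V\subseteq\mathbb R^d$, define

$$\Gamma_V(s)=\sup_{\theta\in V}\sum_jg(s_j\theta_j)\in[0,d\log2].$$

The KL term is nonnegative. So if $V$ is spanned by $b$ and the columns of $W$, then

$$G(P;W,b)\le\mathbb E_P\Gamma_V,\qquad\dim V\le\kappa+1.\tag{3}$$

The next lemma shows that under noise no decoder keeps the saving of lemma 1. It also shows that, even without noise, one decoder can serve only a limited number of trees.

**Lemma 2.** *Let $d\ge C_0K^9$ and $K^{-1/2}\le\varepsilon\le1$. Put $q=5\log K$ and $T=\lceil16q^2BL/\varepsilon\rceil$. For every $r\ge1$ and every subspace $V$ of dimension at most $r$, there is a set $J$ of at most $rT^3$ trees such that*

$$\frac1M\sum_{i=1}^M\mathbb E_{P_{i,\rho_i}}\Gamma_V\le\frac{4rT^3}{K}\,d$$

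*for all $\rho_1,\dots,\rho_M\in[-1,1]$ that satisfy $|\rho_i|\le1-\varepsilon$ for $i\in J$.*

The proof is in section A.5. The last ingredient, proved in section A.6, matches the moments.

**Lemma 3.** *Let $k\ge2$, $0<\delta\le1/2$ and $\varepsilon=\delta/k^2$. There are finitely supported distributions $\nu,\nu'$ on $[-1,1]$, with rational atoms and weights and with the same first $k$ moments, such that $\nu(\{1\})\ge1-3\delta/4$ and $\nu'$ is supported in $[-1+\varepsilon,1-\varepsilon]$.*

*Proof of proposition 2.* Take

$$L=\lfloor\sqrt{\log\kappa}\rfloor,\qquad B=\lfloor\kappa^{1/L}/2\rfloor,\qquad\varepsilon=\delta/k^2 ,$$

with $M=1$ for part (a) and $M=n$ for part (b). For large $\kappa$,

$$(2B)^L\le\kappa,\qquad2\le B\le e^{2\sqrt{\log\kappa}},\qquad\kappa\le16^{-L}\kappa^2\le n\le\kappa^2 .$$

Thus $\kappa\le K\le\kappa^4$ and $d\ge C_0K^9$. The assumption $\eta<\kappa$ gives $\varepsilon\ge\kappa^{-1/3}\ge K^{-1/2}$, so lemma 2 applies. For a suitable absolute constant $C$,

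$$32\,T^3/n\le\eta/\kappa^2.\tag{4}$$

The cost $2+\kappa\log(d\Delta^2)$ in lemma 1 is at most $\sqrt d$ for large $\kappa$.

Under $P_{i,\rho}$, the moment of $\prod_{j\in S}s_j$ is $\rho^{|S|}$ times its value under $P_{i,1}$. With $\nu,\nu'$ from lemma 3, the mixtures $P_{i,\nu}$ and $P_{i,\nu'}$ therefore agree up to order $k$. Both have rational probabilities.

(a) Set $P=P_{1,\nu}$ and $P'=P_{1,\nu'}$. Lemma 1 and $\delta\ge\kappa^{-1/3}$ give

$$G_\kappa(P)\ge(1-3\delta/4)\,d\log2-\sqrt d\ge(1-\delta)\,d\log2 .$$

By (3), lemma 2 and (4), we have $G_{\kappa'}(P')\le4(\kappa'+1)T^3d/n\le\eta\kappa'd/\kappa^2$.

(b) Set

$$P^i=\frac1M\Big(P_{i,\nu}+\sum_{i'\ne i}P_{i',\nu'}\Big).$$

These data sets agree up to order $k$. Lemma 1 gives $G_\kappa(P^i)\ge5d\log2/(8M)-\sqrt d\ge d/(4M)$.

Given a decoder, take $J$ from lemma 2 with $r=\kappa+1$. Then $|J|/M\le2\kappa T^3/n\le\eta/\kappa$. For $i\notin J$, average the inequality of lemma 2 over $\rho_i\sim\nu$ and $\rho_{i'}\sim\nu'$ for $i'\ne i$. With (3) and (4), this yields

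$$G(P^i;W,b)\le\frac{8\kappa T^3d}{Mn}\le\frac\eta\kappa\cdot\frac d{4M}.\qquad∎$$

## 5 Conclusion and possible extensions

The bound and the initialization of Sicks et al. (2020) have the best worst-case exponent that moments of any fixed order allow. A polynomial gap persists up to order $k=\kappa^c$ for every $c<1/6$.

These are worst-case statements. The examples have very many observations and very large weights, and we have not optimized the condition $d\ge\kappa^{37}$. Part (b) concerns the initial decoder and says nothing about what training achieves afterwards.

Two questions remain. Can the factor $e^{C\sqrt{\log\kappa}}$ be replaced by a power of $\log\kappa$? And how large must $k$ be, as a function of $\kappa$, before a constant ratio becomes possible?

## A Supplementary Material

Throughout, we use that $g$ is increasing, $g(0)=0$, $g''\ge-1$ and $\log2-e^{-2t}\le g(t)\le\log2$.

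### A.1 A certificate for small gain

We need lemma 1 of Cohen et al. (2015), which reads as follows in terms of subspaces. Let $V\subseteq\mathbb R^d$ have dimension at most $r$, and let $\tau>0$. Then there is a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $r/\tau$ of them different from 1, such that every diagonal entry of the orthogonal projection onto $\Omega V$ is at most $\tau$.

**Lemma 4.** *For such $V$ and $\tau$, there is an orthogonal projection $\Pi$ of rank at most $r$ with the following properties.*

1. *$\|\Pi y\|_\infty^2\le\tau\|\Pi y\|^2$ for all $y\in\mathbb R^d$.*
2. *If $s\in\{\pm1\}^d$, $u\in[-1,1]^d$ and $\Pi u=\Pi s$, then $\Gamma_V(s)\le(\|u\|^2+r/\tau)\log2$.*

*Proof.* Let $\Pi$ project onto $\Omega V$. Its $j$-th row has squared norm $\Pi_{jj}\le\tau$. Cauchy–Schwarz applied to $\Pi(\Pi y)$ gives the first claim.

For $a\in[0,1]$ and all $t$, we have $g(t)\le g(at)+\log2$. Let $\theta\in V$ and $\theta'=\Omega\theta$. Since $\langle s,\theta'\rangle=\langle u,\theta'\rangle$,

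$$\sum_jg(s_j\theta_j)\le\frac r\tau\log2+\sum_j\big(u_j\theta_j'-\log\cosh\theta_j'\big).$$

The second claim follows from

$$\sup_t\,(at-\log\cosh t)=\sum_{m\ge1}\frac{a^{2m}}{2m(2m-1)}\le a^2\log2\qquad(|a|\le1).\qquad∎$$

### A.2 Proof of proposition 1

Fix $V$ as in (3) and $t>0$. Apply lemma 4 with $r=\kappa+1$ and $\tau=1/t$. If $\|\Pi s\|^2\le t$, then $u=\Pi s$ lies in $[-1,1]^d$, so $\Gamma_V(s)\le(\kappa+2)t\log2$.

For $\lambda\ge0$ we have $\lambda\le2\varphi(\lambda)+2\log2$. Together with (1), this gives

$$\mathbb E_P\|\Pi s\|^2\le\|\bar s\|^2+\sum_{j\le\kappa+1}\lambda_j\le\|\bar s\|^2+2\sum_{j\le\kappa}\lambda_j\le8\big(\widehat G_\kappa(P)+\kappa\big).$$

Since $8(\kappa+2)\log2\le17\kappa$, Markov's inequality yields $P(\Gamma_V>y)\le A/y$ for every $y>0$. Hence

$$\mathbb E_P\Gamma_V\le\int_0^d\min(1,A/y)\,dy\le A\big(1+\log^+(d/A)\big).\qquad∎$$

### A.3 Proof of lemma 1

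The idea is that either strategy can recover the other's label from the sum of the two labels. It therefore suffices to index the latent coordinates by sequences of sums $t\in\{0,\dots,2B-2\}^L$. There are at most $\kappa$ such sequences, and we pad with zeros.

**Sign representation.** Given $t$, a row strategy walks down tree $i$. In step $l$ it reads its label $\alpha_l(t)$ at the current node and enters the child $(\alpha_l(t),\,(t_l-\alpha_l(t))\bmod B)$. Let $\xi(t)$ be its sign at the final leaf.

A column strategy likewise reads $\beta_l(t)$, enters $((t_l-\beta_l(t))\bmod B,\,\beta_l(t))$, and ends with a sign $\zeta(t)$. Both $\alpha_l(t)$ and $\beta_l(t)$ depend only on $t_1,\dots,t_{l-1}$.

With $c_l=(4B^2)^{L-l}$, define

$$z_t=\xi(t)\,(2\kappa)^{\sum_lc_l(2t_l\alpha_l(t)-t_l^2)},\qquad w_t=\zeta(t)\,(2\kappa)^{\sum_l2c_lt_l\beta_l(t)} .$$

The vector $z$ depends only on the row strategy, and $w$ only on the column strategy. Both exponents are at most $(4B^2-1)\sum_lc_l<\kappa^2$, so $\|z\|,\|w\|\le\Delta$. Writing $\omega_l=\alpha_l+\beta_l$, we have $|z_tw_t|=(2\kappa)^{E(t)}$ with

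$$E(t)=\sum_lc_l\big[\omega_l(t)^2-(t_l-\omega_l(t))^2\big].$$

Let $t^*$ list the label sums along the path to the common consistent leaf. For $t=t^*$, both walks follow this path. Hence $\xi(t^*)\zeta(t^*)=\langle X,Y\rangle$ and $t^*_l=\omega_l(t^*)$, so all brackets in $E(t^*)$ are nonnegative.

Suppose that $t$ first differs from $t^*$ in position $l$. The earlier brackets are unchanged. The $l$-th decreases by at least 1, because $\omega_l(t)=\omega_l(t^*)$. Each later bracket increases by at most $(2B-2)^2\le4B^2-1$. Therefore

$$E(t^*)-E(t)\ge c_l-(4B^2-1)\sum_{l'>l}c_{l'}=1 .$$

It follows that

$$\langle X,Y\rangle\,\langle z,w\rangle\ge(2\kappa)^{E(t^*)}\Big(1-\frac\kappa{2\kappa}\Big)\ge\frac12 .$$

**The VAE.** Let $w^j$ belong to the $j$-th column strategy. Take $b=0$, and let the rows of $W$ be $2\Delta(\log d)\,w^j$. The encoder covariance is $(d\Delta^2)^{-2}I_\kappa$.

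For $s$ in the support of $P_{i,1}$, choose a row strategy that generates it and use the encoder mean $z/\Delta$. For any other $s$, use the mean 0. In both cases the KL term is at most $\frac12+\kappa\log(d\Delta^2)$.

Each $\theta_j$ has variance at most $(\log d)^2/d^2\le1/d$. Since $g''\ge-1$,

$$\mathbb E\,g(s_j\theta_j)\ge g(s_j\,\mathbb E\theta_j)-\frac1{2d}.$$

In the first case $g(s_j\mathbb E\theta_j)\ge g(\frac12\log d)\ge\log2-1/d$. In the second case it equals 0. Summing over $j$ and averaging over $P$ proves the lemma. ∎

### A.4 Two auxiliary estimates

The first estimate says that, apart from a few exceptions, vectors in a low-dimensional space can be expressed through one another with small coefficients.

**Lemma 5.** *Let $a_1,\dots,a_K$ lie in a space of dimension at most $r$, and let $T\ge1$ be an integer. There are a set $H$ of at most $rT^3$ indices and a matrix $Q\in\mathbb R^{K\times K}$ such that:*

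1. *$a_\ell=\sum_{\ell'}Q_{\ell\ell'}a_{\ell'}$ for $\ell\notin H$, and the rows of $Q$ indexed by $H$ are zero;*
2. *every row and every column of $Q$ has Euclidean norm at most $2/T$;*
3. *$\|Q\|_F^2\le r$ and $\|Q\|_{op}\le1$.*

*Proof.* We remove indices in $T$ rounds. In round $t$, let $A_t$ be the matrix whose $\ell$-th row is $a_\ell$ if $\ell$ is still present, and zero otherwise. Let $\Pi_t$ be the orthogonal projection onto its column space. Remove all $\ell$ with $(\Pi_t)_{\ell\ell}>T^{-2}$. As $\operatorname{tr}\Pi_t\le r$, there are at most $rT^2$ of them.

Let $H$ be the set of all removed indices. Let $Q$ be $\frac1T\sum_t\Pi_t$ with the rows in $H$ set to zero. The first claim holds because $\Pi_tA_t=A_t$ and $\Pi_t$ vanishes on the rows and columns removed before round $t$.

The $\ell$-th row and column of $\Pi_t$ have norm $(\Pi_t)_{\ell\ell}^{1/2}$. This is at most $1/T$, except in the round in which $\ell$ is removed, when it is at most 1. Averaging gives the second claim. The third follows from the triangle inequality. ∎

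The second estimate is a Bernstein-type inequality on the forest. It is the reason for using deep trees: each random label has only $B$ possible values, and the bound depends on $BL$ rather than on $B^L$.

A *node block* $D$ is the set of leaves below a node, and $h(D)$ is the height of that node. Leaves have height 0, so $|D|=B^{2h(D)}$. A *block* is either a node block or the set of all leaves, to which we assign the height $L$. There are at most $2K$ blocks.

**Lemma 6.** *Let $\gamma>0$, and let $y_\ell$ be vectors in a Euclidean space with $\sum_{\ell\in D}\|y_\ell\|^2\le\gamma^2B^{h(D)}$ for every block $D$. Then for a random column strategy and every $q>0$,*

$$\Pr\Big(\Big\|\sum_\ell Y_\ell y_\ell\Big\|>2q\gamma\sqrt{BL}\Big)\le4e^{-q}.$$

*The same holds for a random row strategy in tree $i$, assuming the hypothesis only for the node blocks of that tree.*

*Proof.* The row case is the column case for a single tree, with the two indices exchanged. So consider a column strategy, scale to $\gamma=1$, and put $\lambda=1/(8BL)$.

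For a node $v$ of height $h$, let $f(v)=B^{-h}\sum_{\ell\text{ below }v}\|y_\ell\|^2\le1$. Let $S_v$ be the sum of $\|y_\ell\|^2$ over the leaves below $v$ whose path from $v$ agrees with the labels. We claim that

$$\psi(v):=\log\mathbb E\,e^{\lambda S_v}\le(1+1/L)^h\lambda f(v).\tag{5}$$

For leaves this is an equality. For an internal node with children $v_{\alpha\beta}$, put $x_\beta=\sum_\alpha\psi(v_{\alpha\beta})\ge0$. By independence, $e^{\psi(v)}=\frac1B\sum_\beta e^{x_\beta}$. By induction,

$$\frac1B\sum_\beta x_\beta\le(1+1/L)^{h-1}\lambda f(v)\le e\lambda .$$

Hence $x_\beta\le eB\lambda\le1/L$, and so $e^{x_\beta}\le1+(1+1/L)x_\beta$. Averaging over $\beta$ and taking logarithms proves (5).

The values of $f$ at the roots sum to at most 1, and the trees are independent. Thus $S=\sum_\ell Y_\ell^2\|y_\ell\|^2$ satisfies $\mathbb Ee^{\lambda S}\le e^{e\lambda}\le2$.

Now condition on the labels, so that only the signs are random. Expanding the power and using $|\langle y_\ell,y_{\ell'}\rangle|\le\|y_\ell\|\|y_{\ell'}\|$ gives

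$$\mathbb E\Big\|\sum_\ell Y_\ell y_\ell\Big\|^{2m}\le\mathbb E\Big(\sum_\ell Y_\ell\|y_\ell\|\Big)^{2m}\qquad(m\ge1).$$

So the conditional expectation of $\cosh(t\|\sum_\ell Y_\ell y_\ell\|)$ is at most $e^{t^2S/2}$. Take $t=1/(2\sqrt{BL})$, so that $t^2/2=\lambda$. Markov's inequality bounds the probability in question by $2/\cosh q\le4e^{-q}$. ∎

### A.5 Proof of lemma 2

If $r>K$, the claim holds with $J=\emptyset$, so assume $r\le K$. We construct a short vector $u$ for lemma 4.

**Step 1: Rewriting the clean observation.** Take $\Pi$ from lemma 4 with $\tau=K/d$. Apply lemma 5 to the vectors

$$a_\ell=\Pi\,(Y^1_\ell,\dots,Y^d_\ell)^\top$$

to obtain $H$ and $Q$. Let $J$ be the set of trees that meet $H$. It does not depend on the $\rho_i$, and $|J|\le rT^3$.

Let $h_i$ be the number of leaves of tree $i$ in $H$. Let $f_i$ be the sum of the squared norms of the rows of $Q$ that belong to tree $i$. Then

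$$\sum_ih_i\le rT^3,\qquad\sum_if_i\le r.\tag{6}$$

Fix $i$, write $\rho=\rho_i$, and generate $X,s^0,s$ as in section 4.1. Define $s^H,U\in\mathbb R^d$ by

$$s^H_j=\sum_{\ell\in H}X_\ell Y^j_\ell\in\{0,\pm1\},\qquad U_j=X^\top QY^j .$$

Since $\Pi s^0=\sum_\ell X_\ell a_\ell$, the first property in lemma 5 gives

$$\Pi s^0=\Pi(s^H+U).\tag{7}$$

**Step 2: Almost all entries of $U$ are small.** Let $D$ be a node block of tree $i$, and let $D'$ be any block. The bounds on the rows and columns of $Q$ give

$$\sum_{\ell\in D,\ \ell'\in D'}Q_{\ell\ell'}^2\le\frac4{T^2}\min(|D|,|D'|)\le\frac4{T^2}B^{h(D)+h(D')}.$$

When $D'$ is the set of all leaves, the last step uses $|D|\le B^{h(D)+L}$.

For each $D'$, apply lemma 6 to $X$ and the vectors $y_\ell=(Q_{\ell\ell'})_{\ell'\in D'}$, with $\gamma=(2/T)B^{h(D')/2}$. By a union bound, outside an event of probability $8Ke^{-q}$,

$$\sum_{\ell'\in D'}(Q^\top X)_{\ell'}^2\le\Big(\frac{4q\sqrt{BL}}T\Big)^2B^{h(D')}\quad\text{for all blocks }D' .$$

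For such $X$, apply lemma 6 again, now to an independent random column strategy $Y$ and the scalars $(Q^\top X)_{\ell'}$. The resulting threshold is $8q^2BL/T\le\varepsilon/2$. Since $K\ge4$,

$$\Pr_{X,Y}\big(|X^\top QY|>\varepsilon/2\big)\le(8K+4)e^{-q}\le9K^{-4}.\tag{8}$$

**Step 3: Second moments.** Write $U=U'+U''$, where $U'$ keeps the entries of absolute value at most $\varepsilon/2$. We always have $U_j^2\le\|X\|^2\|Y^j\|^2=K$. Applying (2) for each $X$ and then using (8) gives

$$\mathbb E\|U''\|^2\le10\,dK^{-3}.\tag{9}$$

The signs are independent, and each leaf of tree $i$ is consistent with $X$ with probability $B^{-L}$. The same holds for $Y$ and every leaf of the forest. Hence $\mathbb E(X^\top QY)^2=f_i/n$. We have

$$(U'_j)^2\le\min(U_j^2,1)=\int_0^1\mathbf 1\{|U_j|>\sqrt c\}\,dc ,$$

so integrating (2) gives

$$\mathbb E\|U'\|^2\le d\,(f_i/n+K^{-4}).\tag{10}$$

The common consistent leaf of independent random strategies $X$ and $Y$ is uniform in tree $i$. So (2) with $c=1/2$ gives

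$$\mathbb E\|s^H\|^2\le d\,(h_i/n+K^{-4}).\tag{11}$$

**Step 4: The certificate.** Put

$$\chi=\Pi(s-\rho s^0)+\rho\,\Pi U'',\qquad u=\rho\,(s^H+U')+\chi .$$

By (7), $\Pi u=\Pi s$.

Given $X$, the vector $U''$ is fixed, and the coordinates of $s-\rho s^0$ are independent and centred with variance at most 1. With (9) and $r\le K\le dK^{-3}$, we get

$$\mathbb E\|\chi\|^2\le r+10\,dK^{-3}\le11\,dK^{-3}.$$

As $\chi$ lies in the range of $\Pi$, lemma 4 and Markov's inequality give

$$\Pr\big(\|\chi\|_\infty>\varepsilon/2\big)\le\frac4{\varepsilon^2}\cdot\frac Kd\cdot\frac{11d}{K^3}\le\frac{44}K .$$

Outside this event, $|u_j|\le|\rho|\,|s^H_j|+\varepsilon$. If $i\in J$, this is at most 1 because $|\rho|\le1-\varepsilon$. This is the only place where the noise is needed. If $i\notin J$, it is at most 1 because $s^H=0$.

So outside the exceptional event, lemma 4 gives $\Gamma_V(s)\le\|u\|^2+rd/K$. On the exceptional event we use $\Gamma_V\le d$. We also have $\|u\|^2\le3(\|s^H\|^2+\|U'\|^2+\|\chi\|^2)$. With (10), (11) and $K\ge4$, it follows that

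$$\mathbb E_{P_{i,\rho_i}}\Gamma_V\le\frac{3d}n(h_i+f_i)+\frac{(r+47)\,d}K .$$

Average over $i$ and use (6). Since $T\ge16$, the average is at most

$$\frac dK\,(3rT^3+4r+47)\le\frac{4rT^3}K\,d.\qquad∎$$

### A.6 Proof of lemma 3

Take the nodes $\rho_m=(1-\varepsilon)\cos(m\pi/k)$ for $m=0,\dots,k$. Let $c_m$ be the value at 1 of the $m$-th Lagrange basis polynomial. Then $f(1)=\sum_mc_mf(\rho_m)$ for every polynomial $f$ of degree at most $k$. In particular, $\sum_mc_m=1$.

Let $c_m^+$ and $c_m^-$ be the positive and negative parts of $c_m$, and put $c=\sum_mc_m^+=1+\sum_mc_m^-$. Let $\nu$ have mass $1/c$ at 1 and mass $c_m^-/c$ at $\rho_m$. Let $\nu'$ have mass $c_m^+/c$ at $\rho_m$. These are probability distributions with the same first $k$ moments.

The sign of $c_m$ is $(-1)^m$. This is also the value of the Chebyshev polynomial of degree $k$ at $\cos(m\pi/k)$. Interpolating that polynomial gives

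$$\sum_m|c_m|=\cosh(kt),\qquad\text{where }\cosh t=\frac1{1-\varepsilon}.$$

Since $\varepsilon\le1/8$, we have $t^2\le2\varepsilon/(1-\varepsilon)\le16\varepsilon/7$. Therefore

$$\frac1c=\frac2{1+\cosh(kt)}=1-\tanh^2(kt/2)\ge1-\frac{k^2t^2}4\ge1-\frac{4\delta}7 .$$

Finally, move the nodes to sufficiently close rational points of $[-1+\varepsilon,1-\varepsilon]$. The $c_m$ become rational, and $1/c\ge1-3\delta/4$ by continuity. ∎

### A.7 The upper bound in corollary 2

Here $M=1$ and $\delta=1/2$. Use latent dimension $n\le\kappa^2$, the decoder $\theta_j=\langle Y^j,Z\rangle$, and the encoder $\mathcal N(\rho X,d^{-1}I_n)$.

This encoder depends on the pair $(\rho,X)$ that generated $s$. For each $s$, the supremum over Gaussian encoders is at least the conditional average over these pairs, so we still obtain a lower bound on $G_n(P')$.

Since $g(t)\ge t-t^2/2$, the expected value of $\sum_jg(s_j\theta_j)$ given $(\rho,X)$ is at least $d\rho^2/2-B^L/2$. The KL term is at most $B^L/2+\frac n2\log d$. Moreover, $\mathbb E_{\nu'}\rho^2=\mathbb E_\nu\rho^2\ge5/8$. Hence, for large $\kappa$,

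$$G_n(P')\ge\frac{5d}{16}-\kappa-\kappa^2\log d\ge\frac d4.\qquad∎$$
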